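# Minimizing Quantiles from Noisy and Corrupted Scores Through the Cross-Entropy Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-entropy method (CEM) is widely used in planning and policy search, where candidates are ranked by noisy scores. In an idealized model it is known to optimize a quantile of the score rather than the mean. We prove a finite-sample version of this statement for the Gaussian method in $\mathbb R^d$, with one evaluation per candidate. If the probability of meeting each threshold is log-concave in the candidate, CEM with suitable constant smoothing parameters minimizes the quantile with polynomially many evaluations.

For a general convex objective under additive noise with a log-concave distribution function, we obtain more. After $n$ evaluations, of which an adaptive adversary may overwrite $M$, the regret truncated at the noise scale is $\widetilde O(d^{3/2}\sqrt n+dM)$. Four candidates per generation suffice, and the noise need not have a mean. The term $dM$ is optimal up to logarithms, even among algorithms that observe numerical scores.

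## 1 Introduction

Many learning tasks provide access to their objective only through random trials. A policy is judged by an episode, a plan by a simulated trajectory, and a design by the reaction of a user. When trials are delegated to many machines or people, some reported outcomes may also be false. A popular tool for such tasks is the cross-entropy method [2, 12], which has been applied to policy search [20], model-based control [5] and reinforcement fine-tuning [22]. It repeatedly samples candidates, keeps those with the best scores, and refits its sampling distribution to them.

**The Cross-Entropy Method.** Fix a population size $N$, an elite size $2\le k\le N/2$, and smoothing parameters $a,b\in(0,1)$. Start from $m_0\in\mathbb R^d$ and $\Sigma_0=R_0^2I$. In generation $t=0,\dots,T-1$, draw $X_{t,1},\dots,X_{t,N}$ independently from $\gamma_t=\mathcal N(m_t,\Sigma_t)$ and score each candidate once.

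The $k$ candidates with the lowest reported scores form the *elite*, with ties broken by index. Let $\bar x_t$ be their mean and $S_t$ their sample covariance, normalized by $k-1$. The update is

$$
m_{t+1}=(1-a)m_t+a\bar x_t,\qquad \Sigma_{t+1}=(1-b)\Sigma_t+bS_t. \tag{1.1}
$$

We write $\beta=k/N$ for the elite fraction and $n=NT$ for the number of evaluations.

**The Cross-Entropy Method with Noise and Attacks.** Evaluating $x$ produces a fresh random score $Y(x)\in\mathbb R$. Its distribution function and quantiles are

$$
h_q(x)=\mathbb P(Y(x)\le q),\qquad Q_\alpha(x)=\inf\{q:h_q(x)\ge\alpha\}.
$$

In each generation an adversary, who may randomize, sees the history, the candidates and their true scores. It may replace scores by arbitrary numbers, at most $M$ times over the whole run.

Noise changes what the method optimizes. Goschin, Weinstein and Littman [7] showed, in an infinite-sample model with finitely many candidates, that elite selection favors the best quantile. The difference can be large. If $Y(x)=(x-\omega)^2$ with $\omega$ standard exponential, the mean is minimized at $1$, whereas $Q_\beta$ is minimized at $-\frac12\log(1-\beta)$.

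That model does not describe (1.1), which has finitely many samples and retains only two moments. As $\gamma_t$ contracts, the ranking is increasingly determined by noise, and the covariance may collapse before the mean reaches a good point. This raises the question:

> *Does the Gaussian cross-entropy method find the best quantile with polynomially many noisy evaluations, and how many false scores can it withstand?*

### 1.1 Contributions

We answer the first part for all scores with log-concave $h_q$. CEM minimizes $Q_\beta$, up to a relative error $\varepsilon$ in the level and an arbitrarily small spatial resolution, with $\widetilde O(\beta^{-1}(d^3\varepsilon^{-2}+d^2\varepsilon^{-3}))$ evaluations (Theorem 2.2).

For convex objectives with additive noise we answer both parts. If a fraction $\rho$ of the scores is corrupted, CEM attains optimization error $\widetilde O(d^{3/2}/\sqrt n+\rho d)$, measured in and truncated at the noise scale (Theorem 3.1). No algorithm can improve the second term by more than logarithmic factors in high dimension (Theorem 3.2). As a consequence, CEM minimizes approximately convex functions with $\widetilde O(d^3)$ evaluations (Corollary 3.3).

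To our knowledge, these are the first polynomial finite-sample guarantees for CEM with noisy or corrupted scores. The main new tool is Lemma 2.4, which bounds the information gained by selection in terms of the changes in mean and covariance. It is dimension-free and has no additive error, so it remains useful when the ranking is almost pure noise.

### 1.2 Related Works

**Cross-Entropy Methods and Evolution Strategies.** Separate smoothing of mean and variance was proposed in [12] as a remedy for premature collapse. Convergence theorems for continuous variants of CEM are asymptotic [9, 10], and the treatment of noise in [8] uses a growing number of replications per candidate.

Among related rank-based methods, [15] gives rates for the $(1+1)$ evolution strategy on smooth strongly convex functions, and [11] studies full covariance adaptation on quadratics. Both use exact scores. The convex guarantees of [23] concern evolution strategies viewed as projected stochastic gradient methods.

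García Trillos et al. [6] control attacks on a quantile-selected average by separating its benign and malicious contributions, in a mean-field model with inserted particles. We use such a separation for overwritten scores in Section 2.2.

**Bandit and Approximately Convex Optimization.** The closest analysis is that of Lattimore and György [13]. Their Gaussian second-order method uses numerical scores with subgaussian noise, and its regret has leading term $\widetilde O(d^{3/2}\sqrt n)$. We borrow their strategy of updating the covariance slowly and keeping the comparator within a bounded Mahalanobis distance, which builds on the focus regions of [4]. Their updates estimate derivatives of a convex surrogate of the mean loss. Elite selection supplies no such estimates, and Proposition 2.3 takes their place.

The exponent of $n$ is optimal [19]. We do not claim optimality of $d^{3/2}$, and a recent preprint [24] reports subcubic query complexity with numerical feedback. Approximately convex functions were treated by simulated annealing in [1], with $\widetilde O(d^{4.5})$ evaluations. Our lower bound adapts the hidden-direction construction of Risteski and Li [18] for that problem.

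### 1.3 Organization

Section 2 states and proves the quantile guarantee. Section 3 treats convex objectives, the lower bound and approximate convexity. Section 4 concludes.

### 1.4 Notation

We write $B_r(x)$ for a closed Euclidean ball, $\gamma=\mathcal N(0,I)$, and $\|\cdot\|_{\psi_1}$ for the subexponential norm. The letter $C$ denotes absolute constants that may change between occurrences. The notation $\widetilde O$ hides logarithms of the problem parameters. We use four standard facts.

- **F1.** If $\nu$ has a log-concave density with respect to $\gamma$, its covariance is at most $I$ [3]. Applying this to exponential tilts gives $\mathbb E_\nu e^{v\cdot(x-\mathbb E_\nu x)}\le e^{\|v\|^2/2}$.
- **F2.** A real variable with log-concave density exceeds its mean with probability at least $1/e$. Its density is at most the reciprocal of its standard deviation [14, Lemmas 5.4 and 5.5].
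- **F3.** For independent $X,X'\sim\mathcal N(w,I)$ and bounded $g\in C^1$, one has $\mathbb E|g(X)-g(X')|\le\sqrt{\pi/2}\,\mathbb E\|\nabla g(X)\|$ [16].
- **F4.** The $\psi_1$-norm of a product is at most the product of the subgaussian norms. A centered $Z$ with $\|Z\|_{\psi_1}\le s$ satisfies $\mathbb Ee^{\theta Z}\le e^{C\theta^2s^2}$ for $|\theta|\le1/(Cs)$. The mean of $k$ independent copies of $Z$ has $\psi_1$-norm at most $Cs/\sqrt k$ [21, Sections 2.7 and 2.8].

## 2 Convergence of CEM Under Noise and Attacks

We work with the following class of scores.

**Assumption 2.1.** For every $q\in\mathbb R$:

- **A1.** The function $x\mapsto h_q(x)$ is log-concave.
- **A2.** $\mathbb P(Y(x)=q)=0$ for Lebesgue-almost every $x$.

Condition A2 excludes ties. By Prékopa's theorem [17], A1 holds if $Y(x)=\phi(x,\omega)$, where $\phi$ is jointly quasi-convex and $\omega$ has a log-concave law. An example is open-loop planning with linear dynamics, convex costs and log-concave disturbances. Section 3 provides further examples.

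Given a resolution $0<r\le R_0$ and a failure probability $\delta\in(0,1)$, we choose

$$
\ell\ge\log\frac{ndR_0}{r\delta},\qquad \Lambda=K^3d\ell^3,\qquad
a=c_0\min\Big\{1,\sqrt{\frac{dk}{T}},\frac{dk}{M}\Big\},\qquad b=\frac a\Lambda. \tag{2.1}
$$

Here $K$ is a large and $c_0\le1/12$ a small absolute constant, and $dk/0=\infty$.

**Theorem 2.2 (CEM minimizes the quantile).** *There is an absolute constant $K_1$ with the following property. Let Assumption 2.1 hold, let $\varepsilon\in(0,1)$ and $x^*\in B_{R_0}(m_0)$, and put*

$$
v^*=\sup_{x\in B_r(x^*)}Q_{(1+\varepsilon)\beta}(x).
$$

*Run CEM with (2.1) and*

$$
T\ge K_1d^2\ell^5/\varepsilon,\qquad k\ge\max\{T/d,\;K_1\ell/\varepsilon^2\},\qquad M\le dk.
$$

*With probability at least $1-2\delta$, the following hold.*

1. *Some generation $t<T$ satisfies $\int h_{v^*}\,d\gamma_t\ge(1-\varepsilon)\beta$.*
2. *If $M=0$ and $\hat t$ is the generation whose $(k+1)$-st smallest score is lowest, then $Q_{(1-\varepsilon)\beta}(\bar x_{\hat t})\le v^*$.*

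The tuning does not depend on $x^*$, so any point of $B_{R_0}(m_0)$ may serve as the comparator. The resolution $r$ enters only through a logarithm. The smallest admissible $T$ and $k$ give the evaluation count announced in Section 1.1.

Log-concavity cannot be weakened to quasi-concavity. If $Y(x)$ is standard Gaussian noise minus the indicator of a small hidden ball, every $h_q$ is quasi-concave, yet queries outside the ball reveal only noise.

We prepare the proof with a geometric inequality and a bound on the accumulated errors.

### 2.1 A Selection Inequality for Log-Concave Weights

Let $h:\mathbb R^d\to[0,1]$ be log-concave with $p=\int h\,d\gamma>0$. Accepting a Gaussian point $x$ with probability $h(x)$ produces the law $\nu=h\gamma/p$. In this subsection $\mathbb E$ refers to $x\sim\nu$. Put

$$
c=\mathbb Ex,\qquad B=I-\operatorname{Cov}(\nu),\qquad \Delta=\operatorname{tr}B.
$$

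By F1, $0\preceq B\preceq I$.

**Proposition 2.3 (Selection inequality).** *There is an absolute constant $K_0$ such that the following holds. Let $\ell\ge1$, $\kappa=260\ell$, $R\ge d\ell$ and $\Lambda\ge K_0R\sqrt{\ell+\log R}$. If $p\ge e^{-2\ell}$ and $\|u\|\le R$, then*

$$
2u\cdot c+\kappa\Delta-\frac2\Lambda u^\top Bu\;\ge\;2\log\frac{h(u)}p+\|c\|^2-e^{-\ell}. \tag{2.2}
$$

Thus, if $u$ is accepted more often than a random candidate, the mean moves toward $u$ or the covariance contracts. We do not assume that $u$ maximizes $h$. This matters because the minimizer of $Q_\beta$ need not be the point most likely to meet the current threshold.

**Preliminaries.** Let $V=-\log h\ge0$. It suffices to prove (2.2) when $V$ is finite and has a Lipschitz gradient. Indeed, the Moreau envelopes $V_j(x)=\inf_y\{V(y)+j\|x-y\|^2\}$ are nonnegative convex functions of this kind. They satisfy $V_j\le V$ and increase to $V$ almost everywhere. The corresponding $p,c,B$ converge by dominated convergence, while $p_j\ge p$ and $e^{-V_j(u)}\ge h(u)$. We assume this regularity for the rest of the subsection.

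For a smooth vector field $\Phi$ that grows at most exponentially together with its derivative, integration by parts gives

$$
\mathbb E[\nabla V\cdot\Phi]=\mathbb E[\operatorname{div}\Phi-x\cdot\Phi]. \tag{2.3}
$$

In particular, $\mathbb E\nabla V=-c$ and $\mathbb E[\nabla V\,(x-c)^\top]=B$.

Let $\mathcal H=\mathrm{KL}(\nu\|\gamma)=-\mathbb EV-\log p$. For every $w$,

$$
\mathrm{KL}(\nu\|\mathcal N(w,I))=\mathrm{KL}(\nu\|\mathcal N(c,I))+\tfrac12\|c-w\|^2. \tag{2.4}
$$

Hence $\frac12\|c\|^2\le\mathcal H\le\log(1/p)$ and $\mathbb EV\le\log(1/p)$.

**Lemma 2.4 (Reverse entropy inequality).** *We have*

$$
\mathcal H\le\tfrac12\|c\|^2+64\max\{1,\log(1/p)\}\,\Delta.
$$

*Proof.* If $\Delta>1/64$, the claim follows from $\mathcal H\le\log(1/p)$. Suppose $\Delta\le1/64$, and define

$$
\Omega(x)=V(x)-V(c)-\nabla V(c)\cdot(x-c).
$$

Convexity gives $0\le\Omega(x)\le\nabla\Omega(x)\cdot(x-c)$. The right side has expectation $\Delta$, so $\mathbb E\Omega\le\Delta$.

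Let $x_0\in B_{1/8}(c)$. By convexity, $\Omega\ge\Omega(x_0)$ on a halfspace whose boundary contains $x_0$. Every one-dimensional marginal of $\nu$ is log-concave with variance at least $1-\Delta$. By F2, this halfspace has measure at least

$$
\frac1e-\frac1{8\sqrt{1-\Delta}}\ge\frac15.
$$

Therefore $\Omega\le5\Delta$ on $B_{1/8}(c)$. Maximizing the tangent inequality $\nabla\Omega(x)\cdot(x_0-x)\le\Omega(x_0)-\Omega(x)$ over this ball yields

$$
\tfrac18\|\nabla\Omega(x)\|\le5\Delta+\nabla\Omega(x)\cdot(x-c).
$$

It follows that $\mathbb E\|\nabla\Omega\|\le48\Delta$.

Now let $g=e^{-\Omega}\in(0,1]$, $\mu=\mathcal N(-\nabla V(c),I)$ and $Z=\int g\,d\mu$, so that $\nu=g\mu/Z$. Since $g$ takes values in $[0,1]$, F3 gives

$$
\operatorname{Var}_\mu g\le\tfrac12\sqrt{\pi/2}\int\|\nabla g\|\,d\mu
=\tfrac12\sqrt{\pi/2}\;Z\,\mathbb E\|\nabla\Omega\|\le31Z\Delta.
$$

Also $\int g(1-g)\,d\mu\le Z\,\mathbb E\Omega\le Z\Delta$. These two quantities sum to $Z(1-Z)$, so $1-Z\le32\Delta\le1/2$. By (2.4),

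$$
\mathcal H-\tfrac12\|c\|^2\le\mathrm{KL}(\nu\|\mu)=-\mathbb E\Omega-\log Z\le2(1-Z)\le64\Delta.\qquad\square
$$

To control contraction in the direction of $u$, we use the Bregman divergences

$$
D_w(x)=V(w)-V(x)-\nabla V(x)\cdot(w-x)\ge0.
$$

By (2.3), their means are

$$
\bar D_w:=\mathbb ED_w=V(w)-\mathbb EV+\Delta+(w-c)\cdot c. \tag{2.5}
$$

Jensen's inequality gives $\bar D_c\le\Delta$.

**Lemma 2.5 (Weighted first moments).** *For every $w$, unit vector $v$ and $L\ge2$,*

$$
\mathbb E[D_w(x)\,v\cdot(x-c)]\le2L\big(\bar D_w+CP_we^{-L^2/4}\big),\qquad P_w=d+\|w\|^2+\log(1/p).
$$

*Proof.* Put $s=v\cdot(x-c)$ and $\theta=L/2\ge1$. Using $V\ge0$ and (2.3) with $\Phi=e^{\theta s}(x-w)$, we obtain

$$
\mathbb E[D_we^{\theta s}]\le V(w)\,\mathbb Ee^{\theta s}
+\mathbb E\big[e^{\theta s}\big(\theta v\cdot(x-w)+d-x\cdot(x-w)\big)\big].
$$

By (2.5), $V(w)\le\bar D_w+CP_w$. By F1, $\mathbb Ee^{2\theta s}\le e^{2\theta^2}$ and $\mathbb E\|x-c\|^4\le Cd^2$. The Cauchy–Schwarz inequality therefore gives

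$$
\mathbb E[D_we^{\theta s}]\le e^{\theta^2}(\bar D_w+C\theta P_w).
$$

Multiply the inequality $s\le L+e^{\theta(s-L)}$ by $D_w\ge0$ and take expectations. Since $\theta^2-\theta L=-L^2/4$, the claim follows. $\square$

*Proof of Proposition 2.3.* Let $y=u-c$. As $\|c\|^2\le4\ell$, we have $\|y\|\le3R$ and $P_u,P_c\le CR^2$. The function $\nabla V(x)\cdot y$ differs from $D_c(x)-D_u(x)$ by a constant. Thus

$$
y^\top By=\mathbb E[(D_c-D_u)\;y\cdot(x-c)].
$$

Apply Lemma 2.5 in the directions $\pm y$, with $L=2\sqrt{\ell+2\log R}$. This gives $y^\top By\le CRL(\Delta+\bar D_u+e^{-\ell})$. Moreover,

$$
u^\top Bu\le2y^\top By+2c^\top Bc\le2y^\top By+8\ell\Delta.
$$

For sufficiently large $K_0$, we conclude that

$$
\frac2\Lambda u^\top Bu\le\Delta+\bar D_u+e^{-\ell}. \tag{2.6}
$$

Next, $V(u)-\mathbb EV=\mathcal H-\log(h(u)/p)$. Equation (2.5) and Lemma 2.4 yield

$$
\begin{aligned}
2u\cdot c&=2\log\frac{h(u)}p+2\bar D_u-2\mathcal H-2\Delta+2\|c\|^2\\
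&\ge2\log\frac{h(u)}p+2\bar D_u+\|c\|^2-(256\ell+2)\Delta.
\end{aligned}
$$

Subtracting (2.6) and using $\bar D_u\ge0$ proves (2.2). $\square$

### 2.2 Control of Sampling Errors and Attacks

We return to CEM under Assumption 2.1 and the tuning (2.1), with arbitrary $T$, $M$ and $2\le k\le N/2$. Set $\kappa=260\ell$ and $R=K^2d\ell^{5/2}$. Both $\ell+\log R$ and $\log(RR_0/r)$ are at most $(2\log K+5)\ell$. We may therefore fix $K$ so large that the conditions on $R$ and $\Lambda$ in Proposition 2.3 hold and

$$
\kappa d\le R\le\Lambda,\qquad 2\kappa\Lambda d\log(RR_0/r)\le R^2/2. \tag{2.7}
$$

Let $q_t$ be the $(k+1)$-st smallest *true* score of generation $t$, and put $p_t=\int h_{q_t}\,d\gamma_t$. Given the past, the candidate–score pairs are independent and identically distributed, and by A2 the scores have a continuous law. Two properties of order statistics follow.

- Given the past, $p_t$ is distributed as the $(k+1)$-st smallest of $N$ independent uniform variables on $[0,1]$.
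- Given the past and $q_t$, the $k$ candidates with the lowest true scores, listed by index, are independent with law $h_{q_t}\gamma_t/p_t$. We call them the *true elite*.

Fix $x^*\in B_{R_0}(m_0)$ and let $\mathcal Z=\{x^*\pm re_j:1\le j\le d\}$. Define the cumulative advantage of these points over the population by

$$
A_t=\sum_{s<t}\log\frac{G(q_s)}{p_s}\in[-\infty,\infty),\qquad G(q)=\min_{z\in\mathcal Z}h_q(z).
$$

For $z\in\mathcal Z$, put

$$
u_t(z)=\Sigma_t^{-1/2}(z-m_t),\qquad
\Psi_t(z)=\|u_t(z)\|^2+\kappa\Lambda\log\frac{\det\Sigma_t}{\det\Sigma_0}.
$$

Up to an affine transformation, $\Psi_t(z)$ is the negative log-density at $z$ of the inflated Gaussian $\mathcal N(m_t,\kappa\Lambda\Sigma_t)$.

**Proposition 2.6 (Control of errors).** *With probability at least $1-\delta$, the following holds for all $z\in\mathcal Z$ and $t\le T$. If $\|u_s(z)\|\le R$ for every $s<t$, then*

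$$
\Psi_t(z)\le R^2/4-2aA_t. \tag{2.8}
$$

*Proof.* **One generation.** Fix $z$ and a generation $s$ in which $u=u_s(z)$ has norm at most $R$. Use the coordinates $\xi=\Sigma_s^{-1/2}(x-m_s)$. Let $\bar\xi$ and $I-W$ be the mean and sample covariance of the reported elite in these coordinates.

Since $W\preceq I$ and $b\le1/2$, the matrix $J=(I-bW)^{-1}$ satisfies

$$
0\prec J\preceq2I,\qquad J=I+bJW=I+bW+b^2WJW.
$$

By (1.1), $\|u_{s+1}(z)\|^2=(u-a\bar\xi)^\top J(u-a\bar\xi)$. Expanding and using $\log\det(I-bW)\le-b\operatorname{tr}W$, we get

$$
\Psi_{s+1}-\Psi_s\le a\Big(-2u\cdot\bar\xi+\frac{u^\top Wu}\Lambda-\kappa\operatorname{tr}W\Big)
+4a^2\|\bar\xi\|^2+4b^2\|Wu\|^2. \tag{2.9}
$$

Let $c,B$ be as in Section 2.1 for $h(\xi)=h_{q_s}(m_s+\Sigma_s^{1/2}\xi)$. Write

$$
\bar\xi=c+\eta+\eta',\qquad W=B-\Theta-\Theta',
$$

where $\eta,\Theta$ are the errors in the sample mean and covariance of the true elite, and $\eta',\Theta'$ are the changes caused by the adversary. Define

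$$
\mathcal L(\eta,\Theta)=-2u\cdot\eta-\frac{u^\top\Theta u}\Lambda+\kappa\operatorname{tr}\Theta,\qquad
\mathcal Q(\eta,\Theta)=\|\eta\|^2+\frac{\|\Theta u\|^2}{\Lambda^2}.
$$

Because $b\le a\le1/12$ and $B^2\preceq B$, we have $12a^2\|c\|^2\le a\|c\|^2$ and $12b^2\|Bu\|^2\le b\,u^\top Bu$. If $p_s\ge e^{-2\ell}$, then (2.9) and Proposition 2.3 give

$$
\begin{aligned}
\Psi_{s+1}-\Psi_s\le{}&-2a\log\frac{G(q_s)}{p_s}+ae^{-\ell}
+a\mathcal L(\eta,\Theta)+a\mathcal L(\eta',\Theta')\\
&+12a^2\big(\mathcal Q(\eta,\Theta)+\mathcal Q(\eta',\Theta')\big).
\end{aligned} \tag{2.10}
$$

The probability that some $p_s$ is below $e^{-2\ell}$ is at most $ne^{-2\ell}\le\delta/4$.

Let $\mathcal V$ consist of $e_1,\dots,e_d$ and, if $u\ne0$, of $u/\|u\|$. These directions are determined by the past. If $|v\cdot\eta|\le\lambda$ and $|v^\top\Theta v'|\le\lambda$ for all $v,v'\in\mathcal V$, then (2.7) implies

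$$
|\mathcal L(\eta,\Theta)|\le4R\lambda,\qquad \mathcal Q(\eta,\Theta)\le2d\lambda^2. \tag{2.11}
$$

**Contribution of sampling errors.** Condition on the past and on $q_s$. Let $\zeta_1,\dots,\zeta_k$ be the true elite points minus $c$. Then $\eta$ is their mean and

$$
\Theta=\frac k{k-1}\Big[\frac1k\sum_i\big(\zeta_i\zeta_i^\top-\mathbb E\zeta_i\zeta_i^\top\big)-\big(\eta\eta^\top-\mathbb E\eta\eta^\top\big)\Big].
$$

By F1 and F4, the variables $v\cdot\eta$ and $v^\top\Theta v'$ are centered and have $\psi_1$-norm at most $C/\sqrt k$. Take a union bound over generations, points $z$ and directions. With probability at least $1-\delta/4$, all these variables are bounded by $C\ell/\sqrt k$, and so $\mathcal Q(\eta,\Theta)\le Cd\ell^2/k$ throughout.

For each $z$, the variables $\mathbf 1\{\|u_s(z)\|\le R\}\,\mathcal L(\eta,\Theta)$ are martingale differences with conditional $\psi_1$-norm at most $CR/\sqrt k$. Apply F4 conditionally with $\theta=\sqrt{k/T}/(CR)$, followed by Markov's inequality and a union bound. With probability at least $1-\delta/4$, all their partial sums are at most $C\ell R\sqrt{T/k}$.

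**Contribution of attacks.** Before selection, the candidates are standard Gaussian in our coordinates. With probability at least $1-\delta/4$, every candidate in every generation therefore satisfies $|v\cdot\xi|\le C\sqrt\ell$ for all the directions above.

Overwriting one score exchanges at most one member of the elite. The true and reported elites thus differ by $j_s\le k$ exchanges, where $\sum_sj_s\le M$. Each exchange changes the sample mean and covariance in these directions by at most $C\ell/k$. By (2.11) and $d\ell\le R$,

$$
|\mathcal L(\eta',\Theta')|+\mathcal Q(\eta',\Theta')\le C\ell R\,j_s/k.
$$

**Summation.** On the intersection of the four events, sum (2.10) over $s<t$. Since $\Psi_0\le4$ and $aTe^{-\ell}\le1$,

$$
\Psi_t(z)+2aA_t\le5+C\Big(a\ell R\sqrt{\frac Tk}+\frac{a^2d\ell^2T}k+\frac{a\ell RM}k\Big)\le5+Cc_0R^2.
$$

The last step uses (2.1) and $d\ell\le R$. For sufficiently small $c_0$, the right side is at most $R^2/4$. $\square$

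### 2.3 Proof of Theorem 2.2

We first remove the condition on $u_s(z)$.

**Proposition 2.7 (Bounded advantage).** *With probability at least $1-\delta$, every $t\le T$ satisfies*

$$
\min_{s\le t}A_s\ge-1\quad\Longrightarrow\quad A_t\le R^2/a=K^4d^2\ell^5/a.
$$

*Proof.* Work on the event of Proposition 2.6, and let $U_t=\max_{z\in\mathcal Z}\|u_t(z)\|$. Comparing the points $x^*\pm re_j$ gives $\|\Sigma_t^{-1/2}e_j\|\le U_t/r$. By Hadamard's inequality,

$$
\log\frac{\det\Sigma_t}{\det\Sigma_0}\ge-2d\log\frac{U_tR_0}r. \tag{2.12}
$$

Hence $\max_z\Psi_t(z)\ge\varphi(U_t)$, where $\varphi(x)=x^2-2\kappa\Lambda d\log(xR_0/r)$. By (2.7), $\varphi$ is increasing on $[R,\infty)$ and $\varphi(R)\ge R^2/2$.

Initially $U_0\le2\le R$. If $U_s\le R$ for all $s<t$ and $A_t\ge-1$, then (2.8) gives $\varphi(U_t)<R^2/2$, so $U_t\le R$. By induction, $U_t\le R$ as long as the advantage has stayed at least $-1$. At such times, (2.12) and (2.7) imply $\Psi_t(z)\ge-R^2/2$. Inserting this into (2.8) proves the claim. $\square$

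*Proof of Theorem 2.2.* We may assume $v^*<\infty$. The hypotheses give $a=c_0$. For large $K_1$, the binomial Chernoff bounds show that

$$
(1-\varepsilon/4)\beta\le p_t\le(1+\varepsilon/4)\beta\qquad\text{for all }t<T,
$$

except with probability $2Te^{-2\ell}$. Work on this event and that of Proposition 2.7.

**The search distribution.** Suppose $q_t\ge v^*$ for every $t<T$. Then $G(q_t)\ge(1+\varepsilon)\beta$, so every increment of $A_t$ is at least

$$
\log\frac{1+\varepsilon}{1+\varepsilon/4}\ge\frac{3\varepsilon}8.
$$

Proposition 2.7 gives $3\varepsilon T/8\le K^4d^2\ell^5/c_0$, which is false for large $K_1$. Hence some $q_t$ is below $v^*$. For this generation, $\int h_{v^*}\,d\gamma_t\ge p_t\ge(1-\varepsilon)\beta$.

**The elite mean.** Let $M=0$. Given the past and $q_t$, an elite point $X$ satisfies

$$
\mathbb E[p_t/h_{q_t}(X)]=\gamma_t(h_{q_t}>0)\le1.
$$

By independence and Markov's inequality, the product of these ratios over the elite is at most $e^{2\ell}$ in every generation, except with probability $Te^{-2\ell}$. Log-concavity then yields

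$$
h_{q_t}(\bar x_t)\ge p_te^{-2\ell/k}\ge(1-\varepsilon)\beta\qquad\text{for all }t<T.
$$

Thus $Q_{(1-\varepsilon)\beta}(\bar x_{\hat t})\le q_{\hat t}<v^*$. The total failure probability is at most $\delta+3Te^{-2\ell}\le2\delta$. $\square$

## 3 Robustness of CEM in Stochastic Convex Optimization

Theorem 2.2 uses a large population to locate the level $\beta$ accurately. Under additive noise all quantiles have the same minimizer, and a constant population suffices. We prove this first and then show that the resulting tolerance to attacks is essentially the best possible.

### 3.1 Regret Under Additive Noise

Let $f:\mathbb R^d\to\mathbb R$ be convex, with minimum $f^*$ attained at $x^*\in B_{R_0}(m_0)$. Let $Y(x)=f(x)+\omega$, where the distribution function $F$ of $\omega$ is log-concave and Lipschitz. Then $h_q(x)=F(q-f(x))$ satisfies Assumption 2.1.

This covers every log-concave noise density. It also covers every bounded nonincreasing density on a half-line, including Pareto laws without a mean. Define

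$$
\sigma=F^{-1}(7/8)-F^{-1}(3/4),\qquad
\Gamma=\max\Big\{1,\;\operatorname{Lip}(F)\max_{B_{R_0}(x^*)}(f-f^*)\Big\}.
$$

**Theorem 3.1 (Regret of CEM in the presence of attacks).** *Run CEM with any $2\le k\le N/2$, with $\ell\ge\log(2\Gamma dn^5)$, and with $a,b$ as in (2.1). Then*

$$
\mathrm{Reg}_n:=\mathbb E\sum_{t<T}\sum_{i\le N}\min\{\sigma,f(X_{t,i})-f^*\}
\le C\sigma\ell^5\Big(d^{3/2}\sqrt{\frac n\beta}+\frac{dM}\beta+d^2N\Big).
$$

*In particular, let $N=4$ and $k=2$, and let $\hat t$ be an independent uniformly random generation. Then*

$$
\mathbb E\min\{\sigma,f(m_{\hat t})-f^*\}\le C\sigma\ell^5\Big(\frac{d^{3/2}}{\sqrt n}+\frac{dM}n\Big). \tag{3.1}
$$

The method needs neither $F$ nor $\sigma$, only upper bounds on $\log\Gamma$ and $M$. For (3.1), its only feedback is which two of four candidates scored best. The result therefore also applies to preference feedback under the Thurstone and Plackett–Luce models.

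*Proof.* Take $\delta=1/n$ and $r=R_0/(2\Gamma n^3)$, so that (2.1) holds. Put

$$
g_t=\log\frac{F(q_t-f^*)}{p_t}\ge0,\qquad
\theta_t=\int\min\Big\{1,\frac{f-f^*}\sigma\Big\}\,d\gamma_t.
$$

**Upper bound on $g_t$.** Convexity of $f$ and the definition of $\Gamma$ give $G(q)\ge F(q-f^*)-1/(2n^3)$. With probability at least $1-1/n$, every $p_t$ is at least $n^{-2}$. Since $F(q_t-f^*)\ge p_t$, it then follows that

$$
\log\frac{G(q_t)}{p_t}\ge g_t-\frac1n.
$$

Consequently $A_t\ge\sum_{s<t}g_s-1\ge-1$ for all $t$. By Proposition 2.7, with probability at least $1-2/n$,

$$
\sum_{t<T}g_t\le1+K^4d^2\ell^5/a. \tag{3.2}
$$

**Lower bound on $g_t$.** We claim that $g_t\ge\theta_t/9$ whenever $p_t\le2/3$. Let $y=q_t-f^*$. If $F(y)\ge3/4$, then $g_t\ge\log(9/8)\ge1/9$.

Otherwise, concavity of $\log F$ gives $F(y-s)/F(y)\le(6/7)^{s/\sigma}$ for all $s\ge0$. Therefore

$$
g_t\ge1-\frac{p_t}{F(y)}\ge\int\Big(1-(6/7)^{(f-f^*)/\sigma}\Big)d\gamma_t\ge\frac{\theta_t}7,
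$$

which proves the claim.

**Conclusion.** The past determines $\theta_t$. Given the past, $p_t$ has mean $(k+1)/(N+1)\le3/5$, so it is at most $2/3$ with probability at least $1/10$. Combining this with (3.2) and $\theta_t\le1$, we obtain

$$
\mathbb E\sum_t\theta_t\le10\,\mathbb E\sum_t\theta_t\mathbf 1\{p_t\le2/3\}
\le90\Big(1+\frac{K^4d^2\ell^5}a\Big)+\frac{20T}n.
$$

Since $\mathrm{Reg}_n=\sigma N\,\mathbb E\sum_t\theta_t$, substituting $a$ proves the first bound.

By convexity and symmetry, $f\ge f(m_t)$ on a set of $\gamma_t$-measure at least $1/2$. The left side of (3.1) is thus at most $2\,\mathrm{Reg}_n/n$. The term $d^2N$ is absorbed when $n\ge d$, and (3.1) is trivial otherwise. $\square$

### 3.2 Vulnerability of Every Algorithm to Corrupted Scores

CEM makes no attempt to detect attacks. Nevertheless, no other method achieves a substantially smaller corruption term in (3.1).

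**Theorem 3.2 (Lower bound).** *Let $\lambda=\log(16(n+1))$, $d\ge8\lambda$ and $M>0$. Consider any algorithm that makes $n$ adaptive queries, observes numerical scores with standard Gaussian noise, and outputs $\hat x$. There are a convex $f$ as in Section 3.1, with $m_0=0$, $R_0=1$ and $\Gamma\le d$, and an adversary with budget $M$, such that*

$$
\mathbb P\Big(f(\hat x)-f^*\ge\frac12\min\Big\{1,\frac{dM}{16\lambda n}\Big\}\Big)\ge\frac34.
$$

*Proof.* **Construction.** Set $\tau^2=2\lambda/d\le1/4$ and $\alpha=\min\{1,M/(8n\tau^2)\}$. For a unit vector $w$, define

$$
\mathcal K_w=\{y:|w\cdot y|\le\tau\|y\|\},\qquad
\phi_w(x)=\sup_{y\in\mathcal K_w}(2x\cdot y-\|y\|^2).
$$

The function $\phi_w$ is convex and satisfies $0\le\phi_w(x)\le\|x\|^2$, with equality on the right for $x\in\mathcal K_w$. Also $\phi_w(w)\le\sup_{s\ge0}(2\tau s-s^2)=\tau^2$. Put

$$
f_w(x)=\alpha\max\{\phi_w(x)/\tau^2,\;2-w\cdot x,\;1\},\qquad
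f_0(x)=\alpha\max\{\|x\|^2/\tau^2,\;2\}.
$$

Then $f_w$ is convex and attains its minimum $\alpha$ at $w$. On $B_1(w)$ it is at most $4/\tau^2\le d$, so $\Gamma\le d$.

Let $x\in\mathcal K_w$. If $\|x\|\ge2\tau$, the quadratic term attains both maxima, and $f_w(x)=f_0(x)$. Otherwise $|w\cdot x|\le2\tau^2\le1/2$. In both cases,

$$
|f_w(x)-f_0(x)|\le2\alpha\tau^2,\qquad f_w(x)-\min f_w\ge\alpha/2. \tag{3.3}
$$

**The attack.** Draw $w$ uniformly from the sphere. First consider an adversary with no budget. At each query $x$, it uses a maximal coupling to turn the true score into a sample of $\mathcal N(f_0(x),1)$. The queries and the output are then independent of $w$.

The spherical cap bound gives $\mathbb P(x\notin\mathcal K_w)\le2e^{-d\tau^2/2}$ for fixed $x$. Hence the $n$ queries and $\hat x$ all lie in $\mathcal K_w$ with probability at least $7/8$.

Two unit-variance Gaussians have total variation distance at most half the distance between their means. By (3.3), a query in $\mathcal K_w$ is overwritten with probability at most $\alpha\tau^2\le M/(8n)$. By Markov's inequality, more than $M$ such overwrites occur with probability at most $1/8$.

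Now let the adversary stop when a further overwrite would exceed its budget. With probability at least $3/4$, this changes nothing and $\hat x\in\mathcal K_w$. The same bound holds for some fixed $w$, and (3.3) completes the proof. $\square$

Taking $\hat x$ to be a uniformly random query gives the corresponding regret lower bound, of order $\min\{n,dM/\lambda\}$.

### 3.3 Approximately Convex Objectives

Adding noise deliberately turns a small perturbation of the objective into occasional corruption. This lets CEM handle objectives with arbitrarily many local minima.

**Corollary 3.3.** *Let $f$ be as in Section 3.1, and let $\tilde f$ be measurable with $|\tilde f-f|\le\zeta$. Score each candidate by $\tilde f(x)+\omega$, where $\omega\sim\mathcal N(0,\varepsilon^2)$. Run CEM as in (3.1), with $\Gamma$ computed for this noise and $M=5n\zeta/\varepsilon$. If*

$$
n\ge Cd^3\ell^{10},\qquad \zeta\le\frac{\varepsilon}{Cd\ell^5},
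$$

*then $f(m_{\hat t})-f^*<\varepsilon$ with probability at least $3/4$.*

*Proof.* Couple each score maximally with a sample of $\mathcal N(f(x),\varepsilon^2)$. They differ with probability at most $\zeta/(2\varepsilon)$. With probability at least $9/10$, the run therefore coincides with a run on $f$ against an adversary with budget $M$.

For this noise $\sigma\le\varepsilon$. By (3.1) and Markov's inequality, the latter run has error at least $\varepsilon$ with probability at most an absolute constant times $\ell^5(d^{3/2}/\sqrt n+d\zeta/\varepsilon)$. For large $C$ this is at most $1/10$. $\square$

## 4 Conclusions

With a slowly updated covariance, the Gaussian cross-entropy method minimizes a quantile of a noisy score in polynomially many evaluations whenever its acceptance probabilities are log-concave. For convex objectives with additive noise, it attains the rate $n^{-1/2}$ and a nearly optimal tolerance to false scores, using rankings alone.

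Our guarantees concern full covariance matrices, require a bound on the corruption budget, and measure regret truncated at the noise scale. They do not cover noise with a heavy left tail, such as Cauchy noise. Removing these restrictions, and the $\varepsilon^{-3}$ term in the quantile bound, remains open.
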